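\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A One-Row Proof of Stable Recovery\\ under Cumulative Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~This paper gives a short, self-contained proof of the theorem of Li and Chen on stable recovery under cumulative coherence, with all of its stated constants. First, we bound the recovery error by reading a single row of the Gram matrix. Then we apply this bound to the Dantzig selector and, after one least squares fit, to quadratically constrained basis pursuit. The argument needs only $\mu_1(2s-1)<1$, a condition which is weaker than the original one and is sharp. Last, we obtain the companion theorem for the Lasso from the same bound.

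\section{Introduction \label{s1}}

A basic task of compressed sensing is to estimate a nearly sparse signal $x\in\mathbb{R}^n$ from the data
\begin{align}\label{model}
b=Ax+z,
\end{align}
where $A\in\mathbb{R}^{m\times n}$ is known, $m$ is typically much smaller than $n$, and $z$ is noise. Three convex programs are in common use. They are quadratically constrained basis pursuit (QCBP) \cite{DET2006},
\begin{align}\label{QCBP}
\min_{y\in\mathbb{R}^n}~\|y\|_1\quad\text{subject to}\quad\|b-Ay\|_2\leq\eta,
\end{align}
the Dantzig selector \cite{CT2007},
\begin{align}\label{DS}
\min_{y\in\mathbb{R}^n}~\|y\|_1\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\leq\eta,
\end{align}
and the Lasso \cite{T1996},
\begin{align}\label{Lasso}
\min_{y\in\mathbb{R}^n}~\lambda\|y\|_1+\frac12\|Ay-b\|_2^2.
\end{align}
Here $\eta\geq0$ and $\lambda>0$. We write $\hat{x}^{\ell_2}$, $\hat{x}^{DS}$ and $\hat{x}^{L}$ for arbitrary minimizers of these three problems.

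The columns $A_1,\ldots,A_n$ of $A$ are always assumed to be unit vectors. In terms of the coherence $\mu=\max_{i\neq j}|\langle A_i,A_j\rangle|$, Donoho, Elad and Temlyakov \cite{DET2006} proved that QCBP is stable for $s$-sparse signals when $\mu<1/(4s-1)$. Cai, Wang and Xu \cite{CWX2010} reached the sharp condition $\mu<1/(2s-1)$, and Wang, Zhang, Wang and Wang \cite{WZWW2018} carried it over to the Lasso with $\ell_2$ bounded noise. These arguments replace every inner product $|\langle A_i,A_j\rangle|$ by $\mu$. The following finer quantity was studied by Tropp \cite{T2004}.

\begin{definition}\label{CC}
For an integer $k\geq0$, the cumulative coherence of $A$ is
$$
\mu_1(k)=\max_{1\leq i\leq n}~\max_{|K|\leq k,~i\notin K}~\sum_{j\in K}|\langle A_i,A_j\rangle|,
$$
where $K$ ranges over subsets of $\{1,\ldots,n\}$.
\end{definition}

Thus $\mu_1(0)=0$ and $\mu_1$ is nondecreasing. Splitting $K$ in two shows that
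\begin{align}\label{subadd}
\mu_1(k+l)\leq\mu_1(k)+\mu_1(l).
\end{align}

Tropp \cite{T2004} obtained exact recovery from noiseless data when $\mu_1(s-1)+\mu_1(s)<1$. For noisy data and arbitrary signals, the main theorem of Li and Chen \cite[Theorem 2.4]{LC2018} gives explicit error bounds for (\ref{QCBP}) and (\ref{DS}) whenever
$$
\mu_1(a-1)+\sqrt{\frac{2s-a}{a}}\,\mu_1(2s-1)<1\quad\text{for some integer }1\leq a\leq s.
$$
Their proof, the only earlier one that we know, is modelled on the restricted isometry analysis of Cai and Zhang. It passes from two-sided eigenvalue bounds to a restricted orthogonality bound by polarization. It extends the latter to nonsparse vectors through the sparse representation of a polytope \cite{CZ2014}. It then estimates a bilinear form on the $a$ largest entries of the error from both sides, and controls the tail by an inequality for power sums \cite{CZ2013}. A second calculation treats the Lasso \cite[Theorem 2.9]{LC2018}.

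We replace this chain by one scalar inequality, taken from one row of $A^*A$ (Lemma \ref{row}). For the Dantzig selector and the Lasso, the row is that of the largest entry of the error. For QCBP, we subtract a least squares fit before choosing the row. Lemma \ref{key} covers all three cases. It gives stable recovery by (\ref{QCBP}) and (\ref{DS}) under the single condition
\begin{align}\label{cond}
\mu_1(2s-1)<1
\end{align}
(Theorem \ref{main}), with constants no larger than those of Li and Chen for any $a$ (Theorem \ref{LC}). No outside recovery result is used.

Several of the ideas have a history. Donoho and Elad \cite{DE2003} used diagonal dominance of the Gram matrix to bound the spark; in our notation, (\ref{cond}) makes any $2s$ columns independent. The closest precedent for the row inequality is Lounici \cite[inequality (12)]{L2008}, who states it with $\mu$ and completes the estimate by a restricted eigenvalue bound. Deriving $\ell_2$ error bounds from $\ell_\infty$ bounds is also the approach of Tang and Nehorai \cite{TN2011}. Projection onto the span of selected columns appears in \cite{T2004,T2006} and in \cite[proof of Lemma 4.1]{BRT2009}. For matching pursuit, Stankovi\'c et al.\ \cite{SBMSD2021} use a condition resembling (\ref{cond}), but with the $2s-1$ largest off-diagonal entries of the whole Gram matrix in place of those of one row. Our contribution is Lemma \ref{key}, in which the row inequality closes on itself and accommodates both kinds of noise.

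As for notation, $s$ is an integer with $1\leq s\leq n$, and $t_+=\max\{t,0\}$. The vector $v_S$ is obtained from $v$ by setting the entries outside $S$ to zero, and $v_{-\max(s)}$ by setting $s$ entries of largest magnitude to zero. We abbreviate
$$
R=\frac{2\|x_{-\max(s)}\|_1}{\sqrt{s}}.
$$

\section{Stable Recovery \label{s2}}

Subsection \ref{s2.1} contains the row inequality and the error bound which follows from it. The two constrained models are treated in Subsection \ref{s2.2}, and the Lasso in Subsection \ref{s2.3}.

\subsection{Two Properties of Cumulative Coherence \label{s2.1}}

The first property is the classical fractional knapsack bound, applied to a row of $A^*A$.

\begin{lemma}\label{row}
Fix an index $i$ and an integer $k\geq1$. If $q\in\mathbb{R}^n$ satisfies $\|q\|_\infty\leq\alpha$ and $\sum_{j\neq i}|q_j|\leq k\alpha$, then
$$
|q_i|\leq|\langle A_i,Aq\rangle|+\mu_1(k)\,\alpha.
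$$
\end{lemma}

\begin{proof}
Put $w_j=|\langle A_i,A_j\rangle|$ for $j\neq i$, and let $t$ be the $k$-th largest of these numbers, padding the list with zeros if necessary. Since $\|A_i\|_2=1$ and $w_j\leq(w_j-t)_++t$,
$$
|q_i|-|\langle A_i,Aq\rangle|\leq\sum_{j\neq i}w_j|q_j|\leq\alpha\Big(\sum_{j\neq i}(w_j-t)_++kt\Big).
$$
The last bracket is the sum of the $k$ largest $w_j$, so it is at most $\mu_1(k)$.
\end{proof}

The second property bounds any vector which obeys a cone constraint. We shall take $\tau=1$ for the constrained models and $\tau=3$ for the Lasso.

\begin{lemma}\label{key}
Let $\tau\geq1$ be an integer with $\gamma:=\mu_1((\tau+1)s-1)<1$, and let $r\geq0$. Suppose that $S$ indexes $s$ entries of $h\in\mathbb{R}^n$ of largest magnitude, and that
\begin{align}\label{cone}
\|h_{S^c}\|_1\leq\tau\big(\|h_S\|_1+\sqrt{s}\,r\big).
\end{align}
For any $p\in\mathbb{R}^n$ supported in $S$, put
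$$
E(p)=\|p\|_2+\sqrt{s}\,\max_{i\in S}|\langle A_i,A(h-p)\rangle|.
$$
Then
\begin{align}\label{keybound}
\|h\|_2\leq\sqrt{\tau+1}\;\frac{E(p)+\gamma r}{1-\gamma}+\frac{\tau r}{2\sqrt{\tau+1}}.
\end{align}
\end{lemma}

\begin{proof}
Let $q=h-p$, choose $i\in S$ with $|q_i|=\|q_S\|_\infty$, and set
$$
N=\|p\|_2+\sqrt{s}\,|q_i|.
$$
The triangle inequality gives $\|h_S\|_2\leq N$. By the choice of $S$ and by (\ref{cone}),
\begin{align}\label{tail}
\|h_{S^c}\|_\infty\leq\frac{N}{\sqrt{s}},\qquad\|h_{S^c}\|_1\leq\tau\sqrt{s}\,(N+r).
\end{align}
Now $q=h$ outside $S$, and $\|q_S\|_\infty\leq N/\sqrt{s}$. So with $\alpha=(N+r)/\sqrt{s}$ we have $\|q\|_\infty\leq\alpha$ and $\sum_{j\neq i}|q_j|\leq(s-1)\alpha+\tau s\alpha$. Bounding $|q_i|$ by Lemma \ref{row} yields
$$
N\leq E(p)+\gamma(N+r),\qquad\text{that is,}\qquad N\leq\frac{E(p)+\gamma r}{1-\gamma}.
$$
This proves (\ref{keybound}), because (\ref{tail}) also gives
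\[
\|h\|_2^2\leq N^2+\tau N(N+r)\leq\Big(\sqrt{\tau+1}\,N+\frac{\tau r}{2\sqrt{\tau+1}}\Big)^2.\qedhere
\]
\end{proof}

\subsection{Recovery by the Dantzig Selector and QCBP \label{s2.2}}

We first state the bounds in the form which the argument produces.

\begin{theorem}\label{main}
Suppose that $\gamma:=\mu_1(2s-1)<1$. If $\|A^*z\|_\infty\leq\eta$, then
$$
\|\hat{x}^{DS}-x\|_2\leq\frac{2\sqrt{2s}}{1-\gamma}\,\eta+\Big(\frac{\sqrt2\,\gamma}{1-\gamma}+\frac{1}{2\sqrt2}\Big)R.
$$
If $\|z\|_2\leq\eta$, then
$$
\|\hat{x}^{\ell_2}-x\|_2\leq\frac{2\sqrt{2}}{(1-\gamma)\sqrt{1-\mu_1(s-1)}}\,\eta+\Big(\frac{\sqrt2\,\gamma}{1-\gamma}+\frac{1}{2\sqrt2}\Big)R.
$$
\end{theorem}

These bounds contain the theorem of Li and Chen. In stating it we make explicit the assumptions on $z$, which in \cite{LC2018} appear in the proof.

\begin{theorem}[{\cite[Theorem 2.4]{LC2018}}]\label{LC}
Let $1\leq a\leq s$ be an integer, let $C_{a,s}=\sqrt{(2s-a)/a}$, and suppose that
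$$
\Delta:=1-\mu_1(a-1)-C_{a,s}\,\mu_1(2s-1)>0.
$$
If $\|A^*z\|_\infty\leq\eta$, then
$$
\|\hat{x}^{DS}-x\|_2\leq\frac{2\sqrt{2s}}{\Delta}\,\eta+\Big(\frac{\sqrt2\,s\,\mu_1(2s-1)}{a\,C_{a,s}\,\Delta}+1\Big)R.
$$
If $\|z\|_2\leq\eta$, then
$$
\|\hat{x}^{\ell_2}-x\|_2\leq\frac{2\sqrt2\sqrt{1+\mu_1(a-1)}}{\Delta}\,\eta+\Big(\frac{\sqrt2\,s\,\mu_1(2s-1)}{a\,C_{a,s}\,\Delta}+1\Big)R.
$$
\end{theorem}

The one auxiliary fact still needed is the usual source of cone constraints \cite{CRT2006,CT2007}.

\begin{lemma}\label{conelemma}
If $S$ indexes $s$ entries of $h\in\mathbb{R}^n$ of largest magnitude, then
$$
\|h_{S^c}\|_1\leq\|h_S\|_1+\sqrt{s}\,R+\|x+h\|_1-\|x\|_1.
$$
\end{lemma}

\begin{proof}
Let $T$ index $s$ entries of $x$ of largest magnitude. The triangle inequality on $T$ and on $T^c$ gives
$$
\|x+h\|_1-\|x\|_1\geq\|h_{T^c}\|_1-\|h_T\|_1-\sqrt{s}\,R.
$$
Replacing $T$ by $S$ cannot increase the right side.
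\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=\hat{x}-x$, where $\hat{x}$ is the minimizer in question, and let $S$ be as above. Since $x$ is feasible, $\|x+h\|_1\leq\|x\|_1$. By Lemma \ref{conelemma}, condition (\ref{cone}) holds with $\tau=1$ and $r=R$. It remains to choose $p$ in Lemma \ref{key}.

For the Dantzig selector, feasibility of $x$ and $\hat{x}$ gives $\|A^*Ah\|_\infty\leq2\eta$. Hence $E(0)\leq2\sqrt{s}\,\eta$, and (\ref{keybound}) gives the first bound.

For QCBP, feasibility gives $\|Ah\|_2\leq2\eta$. Choose $p$ supported in $S$ so that $Ap$ is the orthogonal projection of $Ah$ onto the span of $\{A_i:i\in S\}$. Then $E(p)=\|p\|_2$ and $\|Ap\|_2\leq2\eta$. As in Gershgorin's theorem,
$$
\|Ap\|_2^2\geq\|p\|_2^2-\sum_{i,j\in S,~i\neq j}|\langle A_i,A_j\rangle|\,\frac{p_i^2+p_j^2}{2}\geq\big(1-\mu_1(s-1)\big)\|p\|_2^2.
$$
Hence $E(p)\leq2\eta/\sqrt{1-\mu_1(s-1)}$, and (\ref{keybound}) gives the second bound.
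\end{proof}

\begin{proof}[Proof of Theorem \ref{LC}]
We only have to compare constants. Write $\gamma=\mu_1(2s-1)$ and $\nu=\mu_1(s-1)\leq\gamma$. Since $C_{a,s}\geq1$, we have $1-\gamma\geq\Delta>0$, so Theorem \ref{main} applies. Together with $aC_{a,s}=\sqrt{a(2s-a)}\leq s$, this settles every coefficient except that of $\eta$ for QCBP. For that one,
$$
(1-\gamma)\sqrt{1-\nu}=1-\gamma-\frac{(1-\gamma)\nu}{1+\sqrt{1-\nu}}\geq1-\gamma-\frac{\nu}{2}\geq\Delta.
$$
The first inequality uses $1-\gamma\leq\sqrt{1-\nu}\leq1$. For the second, if $s<2a$, then $s-1\leq2(a-1)$ and (\ref{subadd}) gives $\nu/2\leq\mu_1(a-1)$. If $s\geq2a$, then $C_{a,s}\geq\sqrt3$ and $\nu/2\leq(C_{a,s}-1)\gamma$.
\end{proof}

\begin{remark}\label{printed}
For QCBP, inserting (2.16) of \cite{LC2018} into the argument given there produces the coefficient of $\eta$ in Theorem \ref{LC} multiplied by $\sqrt{s/a}$. The extra factor comes from (2.14) of that paper. The proof above establishes the smaller coefficient, as printed, for every $a$.
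\end{remark}

\begin{remark}\label{sharp}
The constant $1$ in (\ref{cond}) is sharp, for the same reason as in the coherence condition of \cite{CWX2010}. Let $A_1,\ldots,A_{2s}\in\mathbb{R}^{2s-1}$ be the unit vertices of a regular simplex centered at the origin. Their pairwise inner products equal $-1/(2s-1)$, so $\mu_1(2s-1)=1$, and the kernel of $A$ is spanned by $\mathbf{1}=(1,\ldots,1)$. Take $z=0$ and $\eta=0$, and let $x$ consist of $s$ ones and $s$ zeros. The feasible points $x-t\mathbf{1}$ have $\ell_1$ norm $s|1-t|+s|t|$. Thus the two $s$-sparse vectors $x$ and $x-\mathbf{1}$ are both minimizers of (\ref{QCBP}) and of (\ref{DS}).
\end{remark}

\subsection{Recovery by the Lasso \label{s2.3}}

The Lasso differs from the Dantzig selector only in the constants of its cone and residual bounds.

\begin{theorem}\label{mainLasso}
Suppose that $\gamma:=\mu_1(4s-1)<1$ and $\|A^*z\|_\infty\leq\lambda/2$. Then
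$$
\|\hat{x}^{L}-x\|_2\leq\frac{3\sqrt{s}}{1-\gamma}\,\lambda+\Big(\frac{4\gamma}{3(1-\gamma)}+\frac12\Big)R.
$$
\end{theorem}

\begin{proof}
Let $h=\hat{x}^L-x$. Comparing the values of the objective at $x+h$ and at $x$ gives
$$
\|x+h\|_1-\|x\|_1\leq\frac{1}{\lambda}\langle A^*z,h\rangle\leq\frac12\|h\|_1.
$$
By Lemma \ref{conelemma}, $\|h_{S^c}\|_1\leq3\|h_S\|_1+2\sqrt{s}\,R$, which is (\ref{cone}) with $\tau=3$ and $r=2R/3$. Minimality of $\hat{x}^L$ in each coordinate gives $\|A^*(b-A\hat{x}^L)\|_\infty\leq\lambda$. Hence $\|A^*Ah\|_\infty\leq3\lambda/2$, and Lemma \ref{key} with $p=0$ finishes the proof.
\end{proof}

\begin{corollary}[{\cite[Theorem 2.9]{LC2018}}]\label{LCLasso}
Let $1\leq a\leq s$ be an integer and $D_{a,s}=\sqrt{(4s-a)/a}$. Suppose that $\|A^*z\|_\infty\leq\lambda/2$ and
$$
\Gamma:=1-D_{a,s}\big(\mu_1(a-1)+\mu_1(4s-1)\big)>0.
$$
Then
$$
\|\hat{x}^{L}-x\|_2\leq\frac{9(1+\mu_1(a-1))}{4\,\Gamma\,\mu_1(a-1)}\sqrt{s}\,\lambda+\Big(\frac{8}{3\,\Gamma D_{a,s}}+\frac12\Big)R,
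$$
where the right side is read as $+\infty$ if $\mu_1(a-1)=0$.
\end{corollary}

\begin{proof}
With $\gamma=\mu_1(4s-1)$ we have $1-\gamma\geq\Gamma>0$ and $\gamma<1/D_{a,s}$. Also $\mu_1(a-1)<1$, so $9(1+\mu_1(a-1))/(4\mu_1(a-1))>3$. Now apply Theorem \ref{mainLasso}.
\end{proof}

\section{Conclusions and Discussion \label{s3}}

Both stable recovery theorems of Li and Chen follow, with their stated constants, from one use of one row of the Gram matrix. Polarization, restricted orthogonality, the decomposition into sparse vectors and the power sum inequality are not needed. The parameter $a$ enters only when the final constants are compared.

Li and Chen close their paper by suggesting, in view of Tropp's noiseless condition, that their hypothesis for QCBP and the Dantzig selector might be weakened. Theorem \ref{main} confirms this. By (\ref{subadd}), $\mu_1(2s-1)\leq\mu_1(s-1)+\mu_1(s)$, so Tropp's condition implies (\ref{cond}). By Remark \ref{sharp}, no larger bound on $\mu_1(2s-1)$ is sufficient. We make no claim that the condition $\mu_1(4s-1)<1$ for the Lasso is sharp.

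\begin{thebibliography}{99}

\bibitem{BRT2009} P. J. Bickel, Y. Ritov and A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009), 1705--1732.

\bibitem{CWX2010} T. T. Cai, L. Wang and G. Xu, Stable recovery of sparse signals and an oracle inequality, IEEE Trans. Inform. Theory 56 (2010), 3516--3522.

\bibitem{CZ2013} T. T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013), 74--93.

\bibitem{CZ2014} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122--132.

\bibitem{CRT2006} E. J. Cand\`es, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006), 1207--1223.

\bibitem{CT2007} E. J. Cand\`es and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35 (2007), 2313--2351.

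\bibitem{DE2003} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100 (2003), 2197--2202.

\bibitem{DET2006} D. L. Donoho, M. Elad and V. N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise, IEEE Trans. Inform. Theory 52 (2006), 6--18.

\bibitem{LC2018} P. Li and W. Chen, Signal recovery under cumulative coherence, arXiv:1806.10790 (2018).

\bibitem{L2008} K. Lounici, Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators, Electron. J. Stat. 2 (2008), 90--102.

\bibitem{SBMSD2021} L. Stankovi\'c, M. Brajovi\'c, D. Mandic, I. Stankovi\'c and M. Dakovi\'c, Improved coherence index-based bound in compressive sensing, arXiv:2103.06804 (2021).

\bibitem{TN2011} G. Tang and A. Nehorai, Verifiable and computable performance analysis of sparsity recovery, arXiv:1102.4868 (2011).

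\bibitem{T1996} R. Tibshirani, Regression shrinkage and selection via the lasso, J. Roy. Statist. Soc. Ser. B 58 (1996), 267--288.

\bibitem{T2004} J. A. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inform. Theory 50 (2004), 2231--2242.

\bibitem{T2006} J. A. Tropp, Just relax: convex programming methods for identifying sparse signals in noise, IEEE Trans. Inform. Theory 52 (2006), 1030--1051.

\bibitem{WZWW2018} W. Wang, F. Zhang, Z. Wang and J. Wang, Coherence-based performance guarantee of regularized $\ell_1$-norm minimization and beyond, arXiv:1812.03739 (2018).

\end{thebibliography}

\end{document}
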